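# On Localizing Change Points with Rank Energy Statistics: Rank Sensitivity and a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately two optimal transport statistics, the rank energy and the soft rank energy, locate a change point when computed on a sliding window of size $n$. We prove that the rank energy suffers from a curse of dimensionality. In every dimension $d\ge5$, and for every change between two positive Lipschitz densities on the cube, its maximizer misses the change by at least $n^{(d-4)/(3d)-o(1)}$ observations with probability tending to one. For the same change, the soft rank energy with a large enough fixed regularization has an error that is bounded in probability. The cause is a square-root law for optimal transport ranks, which we prove with matching upper and lower exponents: over a polynomial range of $k$, moving the window by $k$ steps changes $(kn)^{1/2}n^{o(1)}$ ranks.

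## 1 Introduction

Many applications of multivariate time series require splitting a recording at the times when its distribution changes. A method for this *change point detection (CPD)* problem must notice a change and also say where it happened.

Werenski, Masud, Murphy and Aeron [27] proposed sliding a window along the series and computing either the rank energy [9] or its entropic variant, the soft rank energy [19]. They observed that the first scan is much rougher than the second and performs worse. They gave two explanations: the rank energy is discontinuous in the Wasserstein metric, and transport maps are hard to estimate in high dimension. Neither shows that the estimated change point is any worse. Neighboring windows share almost all their data, so their estimation errors could cancel. We show that a polynomially large error remains.

1. **A Curse of Dimensionality for Localization.** Theorem 4.2 shows that for $d\ge5$ the localization error of the rank energy is at least $n^{(d-4)/(3d)-o(1)}$. This holds for each fixed change in our model, however smooth or large it is.

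2. **Bounded Error for the Soft Rank Energy.** Theorem 4.3 gives error $O_P(1)$, the best possible order. It applies to every change when the regularization is large enough, and at every regularization to changes of small enough amplitude.

3. **A Square-Root Law for Ranks.** Theorem 4.1 determines, up to a factor $n^{o(1)}$, how many ranks change when $k$ observations are replaced. This is also a sharp noise sensitivity estimate for random Euclidean bipartite matching.

## 2 Overview of Change Point Localization

Let $\Omega=[0,1]^d$. Call a density on $\Omega$ *regular* if it is Lipschitz and strictly positive. We observe independent $Z_i$, with law $P_X$ for $i\le\tau$ and law $P_Y$ for $i>\tau$. Both laws are fixed and have regular densities. The series has at least $2n$ observations on each side of $\tau$, and its length is at most a fixed power of $n$.

The *window at time $t$* consists of the $N=2n$ observations $Z_{t-n+1},\dots,Z_{t+n}$. A two-sample statistic $z_t$ compares its two halves, and $\hat\tau$ is any maximizer of $z_t$.

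Moving $k$ steps away from $\tau$ changes the population signal by $O(k/n)$. For classical statistics the accompanying noise is of order $\sqrt k/n$, so the signal dominates once $k$ exceeds a constant. This is why moving sums and many nonparametric estimators have error $O_P(1)$ [12, 13]. A rank statistic has a further source of noise: observations that stay in the window are ranked again.

## 3 Background

### 3.1 Optimal Transport and Rank Energy

As in [27], the reference points $U_1,\dots,U_N$ are i.i.d. uniform on $\Omega$ and independent of the data. We use the same reference points in every window, so that they add no resampling noise.

The *ranks* $R_i^t$ are given by the bijection from the window at time $t$ to the reference points that minimizes $\sum_i|Z_i-R_i^t|^2$. It is almost surely unique. Put $\sigma_i^t=1$ for $i\le t$ and $\sigma_i^t=-1$ otherwise. The squared sample rank energy is
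$$z_t=-\frac1{n^2}\sum_{i,j}\sigma_i^t\sigma_j^t\,|R_i^t-R_j^t|,$$
where both indices run over the window. The population rank map $R=\nabla\Phi$ is the optimal transport map from $P=(P_X+P_Y)/2$ to the uniform law.

### 3.2 Entropic Optimal Transport and Soft Rank Energy

For probability measures $\mu,\nu$ on $\Omega$ and $\varepsilon>0$, the entropic potentials solve
$$f(x)=\varepsilon\log\int e^{(x\cdot u-g(u))/\varepsilon}d\nu(u),\qquad g(u)=\varepsilon\log\int e^{(x\cdot u-f(x))/\varepsilon}d\mu(x).\tag{1}$$
The entropic map is $\nabla f$. Let $R_t^\varepsilon$ be this map for the empirical measures of the window and of the reference points. Replacing $R_i^t$ by $R_t^\varepsilon(Z_i)$ in $z_t$ defines the soft scan $z_t^\varepsilon$, with maximizer $\hat\tau_\varepsilon$.

Write $\Delta=P_X-P_Y$, and let $R^\varepsilon$ be the entropic map from $P$ to the uniform law. The population soft rank energy is given by
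$$\mathtt{sRE}_\varepsilon^2=-\iint|R^\varepsilon(x)-R^\varepsilon(y)|\,d\Delta(x)\,d\Delta(y).$$

### 3.3 Perturbing an Optimal Assignment

Recent limit theorems for transport potentials and functionals [15, 16] describe one sample at a time. Localization instead depends on differences between nearly identical samples.

The closest work concerns changes to one point or one edge. Caracciolo et al. [4] found numerically that such perturbations of planar assignments resemble loop-erased random walks. The optimal assignments that omit one site fit together into a spanning tree [25, 5], and Caracciolo, Sicuro and Sportiello [5] conjecture a uniform spanning tree limit in the plane. Mordant [22] uses a tree-indexed change of variables for assignments with independent costs. Feng [14] uses a random walk on transport cells to study the matching *cost* for $d\ge5$.

We use these trees, this type of change of variables, and this walk. To our knowledge, neither the square-root law nor a localization lower bound for the rank energy was previously known.

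## 4 Utilizing RE and sRE for Localization

Throughout,
$$\alpha=\frac{d-4}{3d}.$$

### 4.1 Sensitivity of the Ranks

Let $D_{t,k}$ be the number of observations that lie in both windows $t$ and $t+k$ and have different ranks in them.

**Theorem 4.1.** *Let $d\ge5$, and let $t$ and $k\ge1$ depend on $n$. Suppose either that $t$ and $t+k$ are within $n^\alpha$ of $\tau$, or that $P_X=P_Y$ and $k\le n^\beta$ for a fixed $\beta<1-4/d$. Then for every $\eta>0$,*
$$\mathbb P\Big(n^{-\eta}\sqrt{kn}\le D_{t,k}\le n^{\eta}\sqrt{kn}\Big)\to1.$$

The proof is in Section A.2. One step changes about $\sqrt n$ ranks, and later steps undo most of these changes. For the lower bound we show that a typical new observation is responsible for its own set of about $\sqrt{n/k}$ changes. The upper bound obtains the cancellation from Pisier's inequality and two spanning trees in which data and reference points exchange roles.

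### 4.2 A Curse of Dimensionality for the Rank Energy

**Theorem 4.2.** *Let $d\ge5$ and $P_X\ne P_Y$. For every $a<\alpha$,*
$$\mathbb P\Big(\max_{|t-\tau|\le n^a}z_t<\max_{|t-\tau|\le n^\alpha}z_t\Big)\to1.$$
*In particular, $\mathbb P(|\hat\tau-\tau|\le n^a)\to0$.*

The proof is in Section A.3. To see where the exponent comes from, note that $k$ steps move about $\sqrt{kn}$ ranks, each by about $n^{-1/d}$. Given its value, an observation could have come from either side of the change, so these moves enter the statistic with random signs. They contribute noise of size $(kn)^{1/4}n^{-1/d}$ to $nz_t$. This exceeds the signal, which is $O(k)$, until $k$ reaches $n^\alpha$.

*Remark.* The conclusion also applies to any peak search that reports only times dominating a neighborhood of radius $2n^\alpha$. With probability tending to one, it reports no time within $n^a$ of the change, whatever threshold is used.

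### 4.3 Localization by the Soft Rank Energy

Let $\|\Delta\|$ be the total variation norm of $P_X-P_Y$.

**Theorem 4.3.** *For all $d\ge1$ and $\varepsilon>0$ there is a constant $C_{d,\varepsilon}$ such that $\hat\tau_\varepsilon-\tau=O_P(1)$ whenever*
$$\mathtt{sRE}_\varepsilon^2>C_{d,\varepsilon}\|\Delta\|^3.\tag{2}$$
*For each pair $P_X\ne P_Y$, condition (2) holds for all large enough $\varepsilon$. For each $\varepsilon$, it holds for densities $p\pm\delta\phi$, with $p$ and $\phi\neq0$ fixed, once $\delta>0$ is small enough.*

The proof is in Section A.4. Together, Theorems 4.2 and 4.3 separate the two statistics on every change in the model when $d\ge5$.

## 5 Conclusion and Future Work

From dimension five on, recomputing the ranks in each window prevents the rank energy from localizing a change at the classical rate. Entropic regularization restores that rate. The results are asymptotic, with $\alpha=1/15$ at $d=5$ and $\alpha\to1/3$ as $d$ grows.

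Theorem 4.1 suggests that $n^\alpha$ is the true order of the localization error, but we prove only the lower bound. Dimensions two to four and unbounded supports also remain open.

## References

[1] E. Archer, A. Nachmias, M. Shalev. The GHP scaling limit of uniform spanning trees in high dimensions. *Comm. Math. Phys.*, 2024.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.

[3] L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 1990.

[4] S. Caracciolo, R. Fabbricatore, M. Gherardi, R. Marino, G. Parisi, G. Sicuro. Criticality and conformality in the random dimer model. arXiv:2012.13956.

[5] S. Caracciolo, G. Sicuro, A. Sportiello. Spanning trees in the assignment problem: two theorems and two conjectures. arXiv:2608.22308.

[6] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.

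[7] D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.

[8] G. De Philippis, A. Figalli. Partial regularity for optimal transport maps. *Publ. Math. IHÉS*, 2015.

[9] N. Deb, B. Sen. Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.*, 2023.

[10] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.

[11] G. Deligiannidis, V. De Bortoli, A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. *Ann. Appl. Probab.*, 2024.

[12] L. Dümbgen. The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.*, 1991.

[13] B. Eichinger, C. Kirch. A MOSUM procedure for the estimation of multiple random change points. *Bernoulli*, 2018.

[14] S. Feng. Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

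[15] A. González-Sanz, G. Mordant, S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

[16] H. Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857.

[17] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[18] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.

[19] S. B. Masud, M. Werenski, J. M. Murphy, S. Aeron. Multivariate rank via entropic optimal transport: sample efficiency and generative modeling. arXiv:2111.00043.

[20] Q. Mérigot, B. Thibert. Optimal transport: discretization and algorithms. *Handbook of Numerical Analysis* 22, 2021.

[21] P. Michaeli, A. Nachmias, M. Shalev. The diameter of uniform spanning trees in high dimensions. *Probab. Theory Related Fields*, 2021.

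[22] G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123.

[23] Y. Peres, D. Revelle. Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs. arXiv:math/0410430.

[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[25] B. Sturmfels, A. Zelevinsky. Maximal minors and their leading terms. *Adv. Math.*, 1993.

[26] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 1993.

[27] M. Werenski, S. B. Masud, J. M. Murphy, S. Aeron. On rank energy statistics via optimal transport: continuity, convergence, and change point detection. arXiv:2302.07964.

## A Proofs from Section 4

### A.1 Notation and Two Tools

Set $\tau=0$ and
$$h=N^{-1/d},\qquad K_*=n^\alpha,\qquad T_*=N^{1/2}h^2,$$
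so that $T_*^2=h^{4-d}$. Except in Section A.4, $d\ge5$.

We write $A\preceq B$ if $A\le N^{o(1)}B$, with a deterministic $o(1)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is *negligible*, that is, smaller than every fixed negative power of $N$. All variables whose moments we take are bounded by a power of $N$, so negligible events do not affect our moment bounds. The letter $\eta$ denotes a small fixed positive number.

Let *sites* $y_1,\dots,y_N$ be i.i.d. with a regular density $p'$. Independently, let *points* $x_1,\dots,x_{N-1}$ be i.i.d. with a regular density $p$. For $\psi\in\mathbb R^N$, let $L_j$ be the set of $x\in\Omega$ at which $j$ maximizes $x\cdot y_j-\psi_j$. Define masses and conductances
$$m_j=\int_{L_j}p,\qquad w_{jl}=\frac1{|y_j-y_l|}\int_{L_j\cap L_l}p\,d\mathcal H^{d-1}.$$
The next two results are proved in Section B.

**Lemma A.1.** *Almost surely there is exactly one pair $(\psi,\mathcal T)$, with $\psi_N=0$ and $\mathcal T$ a spanning tree of the sites with edges $e_1,\dots,e_{N-1}$, such that $x_i\in L_j\cap L_l$ whenever $e_i=\{j,l\}$. Moreover:*

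*(a) The optimal assignment of the points to the sites other than $y_j$ sends $x_i$ to the endpoint of $e_i$ farther from $j$. If a further point is added in $L_j$, it is optimal to give it $y_j$ and use this assignment.*

*(b) Given the sites and $\psi$, the probability of a tree is proportional to the product of its conductances.*

*(c) Given the sites, $m$ is uniform on the probability simplex.*

Write $\operatorname{dist}$ for graph distance in $\mathcal T$. Given the sites, $\psi$ and $\mathcal T$, draw vertices $a,b,c_1,c_2,\dots$ independently from $m$. Let $W_q$ be the subtree spanned by $c_1,\dots,c_q$. Fix a nonconstant $J\in C^1(\Omega)$, and call an edge $\{j,l\}$ *steep* if $|J(y_j)-J(y_l)|\ge hN^{-\eta}$.

**Proposition A.2.**

*(i) W.o.p., $\max_jm_j\preceq1/N$ and every edge has Euclidean length $\preceq h$.*

*(ii) For $\ell\ge h^{-2}$, $\mathbb P(\operatorname{dist}(a,b)\le\ell)\preceq\ell^2/N$.*

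*(iii) W.o.p., for all $1\le q\le T_*^2$ we have $\max_v\operatorname{dist}(v,W_q)\preceq\sqrt{N/q}$, and hence $|W_q|\preceq\sqrt{qN}$.*

*(iv) W.o.p., for every edge $e$, if a component $A$ of $\mathcal T-e$ has a vertex at distance $\ell\ge N^\eta h^{-2}$ from $e$, then $m(A)\succeq\ell^2/N$, and hence $|A|\succeq\ell^2$.*

*(v) If $N^{2\eta}h^{-2}\le\ell\le\sqrt N$, then with probability $1-o(1)$ the first $\ell$ edges of the path from $b$ to $a$ include at least $\ell N^{-2\eta}$ steep ones.*

*(vi) Let $\mu,\mu'\le2m$ be probability vectors determined by the sites and $\psi$. With $A_e$ either component of $\mathcal T-e$, we have $\mathbb E\sum_e(\mu(A_e)-\mu'(A_e))^2\preceq h^{-2}$.*

**Samples of two types.** Our samples have about $N$ independent observations, each of *type* $P_X$ or $P_Y$, with the two counts differing by $O(\sqrt N)$. Up to order, such a sample is an i.i.d. sample from the mixture $P$, conditioned on the counts. The conditioning event has probability at least $cN^{-1/2}$.

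In the i.i.d. model, given the values, the types are independent with probabilities in $[c,1-c]$. The conditioning event therefore has conditional probability at most $CN^{-1/2}$. So the law of the set of values is at most a constant times the i.i.d. law, and Proposition A.2 applies to our samples.

**Chains.** Replace one observation $i$ in a sample of size $N$ by a new observation $x$. The observations whose ranks change form a *chain* $\gamma(i,x)$. The newcomer takes the rank of the first, which takes the rank of the second, and so on. The last takes the rank vacated by $i$. Lemma A.1(a) describes the chain in two ways.

* In the *primal tree*, the sites are the reference points and the points are the $N-1$ common observations. The chain lists the edges on the path between the cells containing $x$ and $i$. Given the tree, these cells are independent with laws at most $2m$.
* In the *dual tree*, the sites are all $N+1$ observations and the points are the reference points. When one vertex is omitted, every other vertex receives the edge leading toward it. The chain lists the interior vertices on the path from $x$ to $i$.

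### A.2 Proof of Theorem 4.1

Write the two windows as $\mathcal C\cup\mathcal A$ and $\mathcal C\cup\mathcal B$. Here $\mathcal A$ holds $k$ observations from $P_X$, and $\mathcal B$ holds $k$ from $P_Y$. Let $R_e$ and $R'_e$ be the two ranks of $e\in\mathcal C$. The theorem follows from the next two propositions, both under its hypotheses.

**Proposition A.3.**
$$\mathbb E\Big(\sum_{e\in\mathcal C}\big[\mathbf 1\{R_e\ne R'_e\}+|R_e-R'_e|/h\big]\Big)^2\preceq kN.$$

*Proof.* Encode the rank $U_j$ by the vector $(\mathbf e_j,U_j/h)\in\mathbb R^{N+d}$, where $\mathbf e_j$ is a basis vector. Let $F(\mathcal A)=(F_e)_{e\in\mathcal C}$ list the encoded ranks in $\mathcal C\cup\mathcal A$, with norm $\|F\|=\sum_e|F_e|$. By (i), one replacement changes each $F_e$ by $\preceq1$ w.o.p. We bound $F(\mathcal A)-F(\mathcal B)$ in $L^2$.

*Step 1: the means.* Compare $\mathbb E_{\mathcal A}F(\mathcal A)$ with $\mathbb E_{\mathcal B}F(\mathcal B)$. They agree if $P_X=P_Y$. Otherwise, change the law of one observation at a time. In the primal tree of the other $N-1$ observations, let $\mu,\mu'$ be the masses of the cells under $P_X,P_Y$. By Lemma A.1(a), integrating $F$ against $\Delta$ in the remaining observation gives a vector of norm
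$$\preceq\sum_e|(\mu-\mu')(A_e)|\le2\max_v\operatorname{dist}(v,W_k)+\Big(|W_k|\sum_e(\mu-\mu')(A_e)^2\Big)^{1/2}.$$
The two terms bound the edges outside and inside $W_k$. By (iii) and (vi), the $L^2$ norm is
$$\preceq\sqrt{N/k}+(kN)^{1/4}/h\preceq\sqrt{N/k},$$
because $k\le2K_*$. The $k$ changes of law thus contribute $\preceq\sqrt{kN}$.

*Step 2: reduction to single replacements.* By Jensen's inequality, it remains to bound $F(\mathcal A)-F(\mathcal A')$ for an independent copy $\mathcal A'=(x_i)_{i\in\mathcal A}$. The argument for $\mathcal B$ is identical.

Pisier's inequality [24] states that for $G$ on $\{\pm1\}^k$ with values in any Banach space,
$$\|G-\mathbb EG\|_{L^2}\le C\log(k+1)\Big\|\sum_i\delta_i\,\partial_iG\Big\|_{L^2}.$$
Here $\partial_iG$ is the change on flipping coordinate $i$, and the $\delta_i$ are further independent signs. Apply it on the cube whose $i$th coordinate chooses between observation $i$ and $x_i$. Opposite corners have the law of $(\mathcal A,\mathcal A')$, so Minkowski's inequality gives
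$$\mathbb E\|F(\mathcal A)-F(\mathcal A')\|^2\preceq1+\mathbb E\Big(\sum_e\sqrt{s_e}\Big)^2,\qquad s_e=\#\{i\in\mathcal A:e\in\gamma(i,x_i)\}.$$
Such square roots of sensitivities go back to Talagrand [26]. From now on, let $e$ range over the whole window.

*Step 3: rows and columns.* Condition on the reference points and on the unordered window $\mathcal C\cup\mathcal A$ with its types. Then $\mathcal A$ is a uniform $k$-subset of the observations of type $P_X$. Let $\lambda$ be the product of the uniform law on the window and $P$. Each pair $(i,x_i)$ has law at most $C\lambda$, and two distinct pairs have joint law at most $C\lambda\otimes\lambda$.

Let $a_e(i,x)=\mathbf 1\{e\in\gamma(i,x)\}$. Define $\tilde a_e$ in the same way after deleting $\ell_0=\lceil N^\eta\sqrt{N/k}\rceil$ observations from each end of the chain. Put
$$\pi_e=\int a_e\,d\lambda,\qquad\tilde\pi_e=\int\tilde a_e\,d\lambda,$$
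$$r_e(i)=\int a_e(i,x)\,dP(x),\qquad c_e(x)=\frac1N\sum_ia_e(i,x).$$

Consider first those $e$ with $\tilde\pi_e\le\pi_e/2$. Their $\pi_e$ sum to at most $4\ell_0$, and chains have length $\preceq\sqrt N$ by (iii). Use $\sqrt{s_e}\le s_e$ and expand the square as a sum over pairs of chains. Their contribution to the second moment is $\preceq k^2\ell_0^2+kN\preceq N^{2\eta}kN$.

For the remaining $e$, note that $\int r_ec_e\,d\lambda=\pi_e^2$. Hölder's inequality gives
$$\frac{\pi_e}2\le\tilde\pi_e\le\Big(\int\frac{\tilde a_e}{\sqrt{r_ec_e}}\,d\lambda\Big)^{2/3}\pi_e^{2/3},\qquad\text{so}\qquad\sqrt{\pi_e}\le3\int\frac{\tilde a_e}{\sqrt{r_ec_e}}\,d\lambda.$$
Also $(\sum\sqrt{s_e})^2\le(\sum\sqrt{\pi_e})(\sum s_e/\sqrt{\pi_e})$, and $s_e$ has conditional mean at most $Ck\pi_e$. These $e$ therefore contribute at most
$$Ck\,\mathbb E\int\Big(\sum_e\frac{\tilde a_e}{\sqrt{r_ec_e}}\Big)^2d\lambda.\tag{3}$$

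*Step 4: the two trees.* Let $\gamma(i,x)$ have length $\Lambda$. Let $e$ be its $l$th member counted from $x$, and suppose $\tilde a_e=1$.

In the primal tree, $r_e(i)$ is the mass of the side of edge $e$ that contains the cell of $x$. In the dual tree, $Nc_e(x)$ is at least the size of the branch at vertex $e$ that contains $i$. Since $\ell_0\ge N^\eta h^{-2}$, part (iv) gives
$$r_e\succeq l^2/N,\qquad c_e\succeq(\Lambda+1-l)^2/N.$$
Summing over $l$, the inner sum in (3) is $\preceq(N/\Lambda)\mathbf 1\{\Lambda\ge h^{-2}\}$. By (ii) and a dyadic decomposition, its second moment is $\preceq N$. Hence (3) is $\preceq kN$. Since $\eta$ is arbitrary, the proof is complete. ∎

**Proposition A.4.** *With probability $1-o(1)$, at least $\frac15N^{-7\eta}\sqrt{kN}$ observations $e\in\mathcal C$ satisfy*
$$|J(R'_e)-J(R_e)|\ge hN^{-\eta},\qquad|R'_e-R_e|\le hN^\eta.\tag{4}$$

*Proof.* Put $\ell=\lfloor N^{-5\eta}\sqrt{N/k}\rfloor$, which lies in the range of (v) for small $\eta$. Draw one extra observation $x\sim P_Y$.

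For $i\in\mathcal B$, let $B_i$ consist of the $\ell$ members of $\gamma(i,x)$ nearest to $i$, or the whole chain if it is shorter. Chains are now taken in $\mathcal C\cup\mathcal B$. Let $\Gamma_i$ consist of $\mathcal B\setminus\{i\}$ and those $e\in\mathcal C$ whose rank, after $x$ replaces $i$, differs from $R_e$. This set does not depend on the value of observation $i$. By Proposition A.3, $\mathbb E|\Gamma_i|\preceq\sqrt{kN}$.

Work in the primal tree of $(\mathcal C\cup\mathcal B)\setminus\{i\}$. For $e\in B_i\setminus\Gamma_i$, the endpoints of edge $e$ are exactly $R_e$ and $R'_e$. By (i), such an $e$ satisfies (4) if it is steep. By (v), $B_i$ has at least $\ell N^{-2\eta}$ steep edges with probability $1-o(1)$.

We next show that $\Gamma_i$ removes few of them. Call a vertex *light* if its ball of radius $2\ell$ has mass at most $N^\eta\ell^2/N$. By (ii) and Markov's inequality, the cell $b$ of observation $i$ is light with probability $1-o(1)$.

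The light vertices from which a given edge can be traversed within $\ell$ steps are within $2\ell$ of each other. Their total mass is therefore at most $N^\eta\ell^2/N$. Given the reference points and all other observations, $b$ has law at most $2m$. Hence
$$\mathbb E\big[|B_i\cap\Gamma_i|\,\mathbf 1\{b\text{ light}\}\big]\le2\,\mathbb E|\Gamma_i|\,\frac{N^\eta\ell^2}N\preceq\ell N^{-4\eta}.$$
So with probability $1-o(1)$, at least $\ell N^{-2\eta}/2$ members of $B_i\cap\mathcal C$ satisfy (4).

Finally, all the sets $B_i$ lie in one dual tree, that of $\mathcal C\cup\mathcal B\cup\{x\}$. If $B_i$ meets $B_{i'}$, then $i$ and $i'$ are within distance $2\ell$ there. The path between them is itself a chain, for the replacement of $i$ by $i'$. By (ii), $B_i$ meets some other $B_{i'}$ with probability $\preceq k\ell^2/N\le N^{-10\eta}$.

Thus each $i$ has, with probability $1-o(1)$, at least $\ell N^{-2\eta}/2$ observations satisfying (4) that belong to no other $B_{i'}$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of the $i\in\mathcal B$. ∎

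### A.3 Proof of Theorem 4.2

Define the empirical and population scores
$$J_t(u)=-\frac1n\sum_j\sigma_j^t|u-R_j^t|,\qquad J(u)=-\int|u-R(x)|\,d\Delta(x).$$
Section B.2 shows that $\Phi$ is $C^2$ and uniformly convex. The measure $R_\#\Delta$ has a bounded density, so $J$ is $C^1$. It is nonconstant because $\int J\circ R\,d\Delta$ is the energy distance between the distinct laws $R_\#P_X$ and $R_\#P_Y$.

**Lemma A.5.** *There is $c>0$ such that, w.o.p., $\operatorname{Lip}(J_t-J)\le N^{-c}$ for all $|t|\le K_*$.*

*Proof.* We use a standard stability argument [18]. The optimal assignment also minimizes the total of $\Phi(x)+\Phi^*(u)-x\cdot u$, and this cost is comparable to $|u-R(x)|^2$. So $\frac1N\sum_j|R_j^t-R(Z_j)|^2$ is at most a constant times the squared $W_2$ distance between the empirical measures of the $R(Z_j)$ and the $U_j$. By Hoeffding's inequality on a grid of cubes, this is at most $N^{-2c_1}$ w.o.p., for some $c_1\in(0,1/3)$.

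The gradients of $J_t$ and $J$ are integrals of the kernel $v/|v|$. Replace it by $v/\max(|v|,r)$, with $r=N^{-c_1/2}$. This changes them by $O(r)$ w.o.p., because every ball of radius $r$ holds $O(rN)$ reference points. The new kernel is $2/r$-Lipschitz, so replacing $R_j^t$ by $R(Z_j)$ costs $O(N^{-c_1}/r)$. What remains is an average of independent bounded terms, with bias $O(K_*/n)$. Hoeffding's inequality on a fine grid of values of $u$ finishes the proof. ∎

We may assume $a>0$. Fix $a<a'<\alpha$, and set
$$K_0=\lfloor n^a\rfloor,\qquad K=\lfloor n^{a'}\rfloor,\qquad M_j=n\max_{|t-jK|\le K_0}z_t.$$

**Lemma A.6.** *For fixed integers $j_1<j_2$ and any constant $C_0$, $\mathbb P(|M_{j_2}-M_{j_1}|\le C_0K)\to0$.*

*Proof.* We perturb the data in a way that barely changes their law but moves $M_{j_2}-M_{j_1}$ by much more than $K$. This is the coupling method of [6].

*Step 1: the ranks.* Put $s=j_1K$ and $t=j_2K$. Let $\mathcal C$ now be the observations with $K_*<|i|<n-K_*$. They belong to every window at a time in $[-K_*,K_*]$, and their signs there are given by their types.

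Let $I\subset[-K_*,K_*]$ be an interval of $k$ times. By Proposition A.3, the largest increment of the rank vector over a dyadic subinterval of length $2^l$ has $L^2$ norm $\preceq(k/2^l)^{1/2}h(2^lN)^{1/2}$. Summing over $l$ gives
$$\mathbb E\max_{t',t''\in I}\sum_{i\in\mathcal C}|R_i^{t'}-R_i^{t''}|\preceq h\sqrt{kN}.\tag{5}$$

Put $Q=\lceil N^{-8\eta}\sqrt{KN}\rceil$. For small enough $\eta$, the following hold with probability $1-o(1)$.

* There are $Q$ observations in $\mathcal C$ satisfying (4) between times $s$ and $t$, and $Q$ others with $R_i^s=R_i^t$. This follows from Propositions A.3 and A.4.
* By (5), for all $|t'-t|\le K_0$ and $|s'-s|\le K_0$,
$$\sum_{i\in\mathcal C}\big(|R_i^{t'}-R_i^t|+|R_i^{s'}-R_i^s|\big)\le QhN^{-2\eta}.\tag{6}$$
* By (5) again, for these times
$$\|J_{t'}-J_{s'}\|_\infty\le\frac Cn\big(K_*+N^\eta h\sqrt{K_*N}\big)\le hN^{-1/4}.$$

*Step 2: the perturbation.* Condition on the reference points, the observations outside $\mathcal C$, and the set of values in $\mathcal C$. This determines the rank of every value in every window considered. The types in $\mathcal C$ are independent variables with probabilities in $[c,1-c]$, conditioned on their counts.

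Using only the conditioned data, pair each of the first $Q$ observations above with one of the second $Q$. Call a pair *mixed* if its types differ. A mixed pair is *up* if its first member satisfies $\sigma_i(J(R_i^t)-J(R_i^s))>0$, and *down* otherwise. W.o.p. at least $cQ$ pairs are down. Indeed, this holds in the i.i.d. mixture model, and conditioning on the counts costs a factor $O(\sqrt N)$.

Mark each pair independently with probability $\rho=N^{-\eta}Q^{-1/2}$. Exchange the two types in each marked down pair. Given which pairs are mixed and all types outside them, the states of the mixed pairs are independent, with probabilities bounded away from $0$ and $1$. The exchange shifts each probability by at most $\rho$. So it changes the law of the data by $O(\rho\sqrt Q)=o(1)$ in total variation.

*Step 3: its effect.* With probability $1-o(1)$, the number of exchanges is of order $\rho Q\le N^{1/3}$. Let $\xi_i\in\{0,\pm2\}$ be the changes of sign. Expanding the quadratic form, $nz_{t'}$ changes by
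$$\delta_{t'}=2\sum_i\xi_iJ_{t'}(R_i^{t'})+O\big((\rho Q)^2/n\big).$$
The functions $J_{t'}$ are $2$-Lipschitz. For any paired observation, Step 1 and Lemma A.5 give
$$J_{t'}(R_i^{t'})-J_{s'}(R_i^{s'})=J(R_i^t)-J(R_i^s)+O\big(hN^{-2\eta}+|R_i^{t'}-R_i^t|+|R_i^{s'}-R_i^s|\big).$$
Each exchange contributes at least $hN^{-\eta}$ through the main term.

Since $a'<\alpha$, for small $\eta$ we have
$$\rho QhN^{-2\eta}\ge N^{-7\eta}(KN)^{1/4}h\ge K.\tag{7}$$
By (6), (7) and Chernoff's bound, the displacement errors of the marked pairs sum to at most $2\rho QhN^{-2\eta}$ w.o.p., simultaneously for all $s',t'$. Therefore, with probability $1-o(1)$,
$$\min_{t'}\delta_{t'}-\max_{s'}\delta_{s'}\ge c\rho QhN^{-\eta}\ge cN^\eta K.$$

Let $D=M_{j_2}-M_{j_1}$, and let $D'$ be its value after the exchange. Then
$$\mathbb P(D\ge-C_0K)\le\mathbb P(D'>C_0K)+o(1)=\mathbb P(D>C_0K)+o(1),$$
which is the claim. ∎

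*Proof of Theorem 4.2.* Fix an integer $r$ and put $K_1=(r+1)K$. We first show that the scan near $0$ resembles the scan near $v=jK$, for $1\le j\le r$.

The windows at times within $K_1$ of $v$ involve $2K_1$ outgoing observations from $P_X$ and $2K_1$ incoming ones from $P_Y$. Their common part has $n-K_1-v$ observations from $P_X$ and $n-K_1+v$ from $P_Y$. We couple this collection with the one for $v=0$, using the same outgoing and incoming values.

Regularity lets us write $P_X=cP_Y+(1-c)P'$ for some $c\in(0,1)$ and some law $P'$. The numbers of draws from $P'$ in the two common parts are binomial, with $n-K_1-v$ and $n-K_1$ trials. They can be made equal with probability $1-O(v/\sqrt n)$. On that event, give the two common parts the same values, with types differing at only $v$ observations.

Corresponding windows then have the same ranks, and their signs differ at $O(K_1)$ observations. So corresponding values of $nz_t$ differ by $O(K_1)$.

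Let $E_j(g)$ be the event that $M_j\ge M_i-g$ for all $|i-j|\le r$. The coupling gives
$$\mathbb P(E_0(0))\le\mathbb P(E_j(g))+o(1),\qquad g=CK_1.$$
For $1\le i<j\le r$, the event $E_i(g)\cap E_j(g)$ forces $|M_i-M_j|\le g$. By Lemma A.6 it has probability $o(1)$. Hence
$$r\,\mathbb P(E_0(0))\le\sum_{j=1}^r\mathbb P(E_j(g))+o(1)\le1+o(1).$$
Off $E_0(0)$, some time within $K_1\le K_*$ of the change scores strictly higher than every time within $K_0$. Since $r$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4.3

*Step 1: stability.* Wasserstein stability of entropic potentials is known [11]. We derive the form needed here. Fix a reference measure $\nu$ with covariance at least $I/24$, as holds for the reference sample with probability $1-o(1)$.

By Birkhoff's theorem [2], the composition of the two maps in (1) is a contraction in the oscillation seminorm. Its ratio depends only on $d$ and $\varepsilon$, and stays away from $1$ for $\varepsilon\ge1$. Each $f$ in (1) is $\sqrt d$-Lipschitz, so replacing $\mu$ by $\mu'$ changes the composition by at most $CW_1(\mu,\mu')$. Hence $\operatorname{osc}(g-g')\le CW_1(\mu,\mu')$.

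The Jacobian $D^2f(x)$ of the entropic map is $\varepsilon^{-1}$ times the covariance of $\nu$ tilted by $e^{(x\cdot u-g(u))/\varepsilon}$. The tilted density is bounded above and below. So the two maps $S=\nabla f$ and $S'=\nabla f'$ are bi-Lipschitz, and
$$\operatorname{Lip}(S-S')\le C'_{d,\varepsilon}W_1(\mu,\mu'),\qquad C'_{d,\varepsilon}\le C_d\,\varepsilon^{-2}\ \text{ for }\varepsilon\ge1.$$
Consequently the kernel $|S(x)-S(y)|-|S'(x)-S'(y)|$ is bounded by $\sqrt d\,C'_{d,\varepsilon}W_1(\mu,\mu')$. Differentiating it and using $|S(x)-S(y)|\ge c|x-y|$ shows that its Lipschitz constant is also $O(W_1(\mu,\mu'))$.

*Step 2: increments.* Let $\mu_t$ be the empirical measure of window $t$, and let $\Delta_t$ be the difference of the empirical measures of its halves. Let $\mathcal Q_t$ be the bilinear form with kernel $-|R_t^\varepsilon(x)-R_t^\varepsilon(y)|$, so that $z_t^\varepsilon=\mathcal Q_t(\Delta_t,\Delta_t)$.

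For $0<t\le n$, put $s=t/n$. Let $\mu^{\rm out},\mu^{\rm mid},\mu^{\rm in}$ be the empirical measures of the $t$ observations following times $-n$, $0$ and $n$. Then
$$\mu_t-\mu_0=\tfrac s2(\mu^{\rm in}-\mu^{\rm out}),\qquad\Delta_t=\Delta_0-s\,\Xi,\qquad\Xi=\mu^{\rm out}+\mu^{\rm in}-2\mu^{\rm mid}.$$

Fix $\zeta>0$. By the strong law for empirical measures, there is $t_0$, independent of $n$, such that with probability at least $1-\zeta$ these three measures are within $\zeta$ of their sampling laws in $W_1$ for all $t_0\le t\le n$.

Also $\Delta_0\to\Delta$ weakly and $R_0^\varepsilon\to R^\varepsilon$ uniformly, in probability. The latter follows from Arzelà–Ascoli and uniqueness in (1). Step 1 now gives, with probability at least $1-\zeta-o(1)$ and for all these $t$,
$$\begin{aligned}z_t^\varepsilon-z_0^\varepsilon&=(\mathcal Q_t-\mathcal Q_0)(\Delta_t,\Delta_t)-s\,\mathcal Q_0(\Xi,2\Delta_0-s\,\Xi)\\&\le s\big[C_{d,\varepsilon}\|\Delta\|^3-(2-s)\,\mathtt{sRE}_\varepsilon^2+O(\zeta)\big],\end{aligned}$$
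where $C_{d,\varepsilon}=dC'_{d,\varepsilon}$. Under (2), this is negative for small $\zeta$. Negative $t$ is symmetric.

For $|t|>n$, both halves have the same law. Hoeffding's inequality over a finite net of Lipschitz functions shows that $z_t^\varepsilon\to0$ uniformly over these times, whereas $z_0^\varepsilon\to\mathtt{sRE}_\varepsilon^2>0$. Thus $\mathbb P(|\hat\tau_\varepsilon|\ge t_0)\le2\zeta+o(1)$.

*Step 3: condition (2).* As $\varepsilon\to\infty$, the tilted laws tend to the uniform law, so $\varepsilon DR^\varepsilon\to I/12$ uniformly. Hence $\varepsilon\,\mathtt{sRE}_\varepsilon^2$ tends to one twelfth of the energy distance between $P_X$ and $P_Y$, which is positive. Meanwhile $\varepsilon C_{d,\varepsilon}\to0$.

For densities $p\pm\delta\phi$, the injective map $R^\varepsilon$ does not depend on $\delta$. The left side of (2) is then a positive multiple of $\delta^2$, and the right side is $O(\delta^3)$. ∎

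## B Additional Technical Results

### B.1 Proof of Lemma A.1

Transport mass $1/(N-1)$ from each point to sites of mass $1/N$, and take an extreme optimal plan. Its support is a bipartite forest. Each component is balanced, and $N$ and $N-1$ are coprime, so the forest is connected and has $2N-2$ edges.

Each point is heavier than a site and so has degree at least two. Hence each has degree exactly two. Viewing points as edges gives $\mathcal T$, and an optimal dual solution gives $\psi$.

For any pair $(\psi,\mathcal T)$ as in the lemma, the assignments in (a) give each point a site maximizing $x\cdot y_j-\psi_j$. They are therefore optimal, which proves (a). Optimal assignments are almost surely unique, and $e_i$ is the set of sites that $x_i$ receives as the omitted site varies. So $\mathcal T$ is unique. It determines $\psi$ through
$$\psi_j-\psi_l=x_i\cdot(y_j-y_l),\qquad e_i=\{j,l\}.$$

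Fix the sites and an edge-labeled tree. The linear map from $\psi$ to these $N-1$ differences has determinant $\pm1$. Integrate each $x_i$ first over the hyperplane on which its difference is fixed. This shows that the joint density of $\psi$ and that tree is $\prod_iw_{e_i}(\psi)$, which proves (b).

Sum over the labeled trees. By the matrix-tree theorem, $\psi$ has density $(N-1)!$ times the reduced determinant of the Laplacian with conductances $w$. Almost surely no three sites are collinear and no difference of sites is parallel to an axis. Then $\psi\mapsto m$ is $C^1$, and its derivative is minus this Laplacian [20].

The determinant vanishes if some $m_j=0$. Where all masses are positive, $m$ determines $\psi$, by uniqueness of the Brenier potential. Changing variables, $(m_1,\dots,m_{N-1})$ has density at most $(N-1)!$ on a simplex of volume $1/(N-1)!$. This proves (c). ∎

### B.2 Geometry of the Cells

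Two vertices are adjacent if their conductance is positive.

**Lemma B.1.** *W.o.p. the following hold.*

*(a) $e^{-\log^2N}\le m_j\preceq1/N$, and every ball of radius $h$ contains $\preceq1$ sites. For fixed $\eta$, the measure $\nu_N=\sum m_j\delta_{y_j}$ gives each cube in $\Omega$ of side at least $h^{1-\eta}$ its $p'$-mass times $1+o(1)$.*

*(b) If $x\in L_j$ and $x'\in L_l$, then $|y_j-y_l|\preceq|x-x'|+h$ and $|x-x'|\preceq|y_j-y_l|+h$.*

*(c) In every connected set of at least $\log^2N$ vertices, at least half have $m_j\succeq1/N$.*

*Proof.* By Lemma A.1(c), $m_j=E_j/\sum_lE_l$ for independent standard exponentials that are independent of the sites. Chernoff bounds give (a).

For (b) we use the iteration of [3, 8]. Let $\Phi_N(x)=\max_j(x\cdot y_j-\psi_j)$, and let $\Phi$ be the Brenier potential from $p$ to $p'$. Extend all measures to $\mathbb R^d$ by reflection in the faces of $\Omega$. Extend the potentials so that their differences from $|x|^2/2$ are reflection invariant.

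Reflecting one of two points of $\Omega$ cannot bring them closer. So the extensions are convex and transport the extended measures. By regularity for periodic, positive Hölder densities [7], $\Phi$ is $C^2$ and uniformly convex. By (a) and stability of Brenier potentials, $\Phi_N\to\Phi$ uniformly up to constants.

*Claim.* There are $\varrho\in(0,1/16)$ and $C$, depending only on $d$, such that each small $\epsilon>0$ admits a $\delta>0$ with the following property. Suppose that:

* $v$ is convex on $\mathbb R^d$ and within $\epsilon$ of $|x|^2/2$ on $B_1$;
* $\nabla v$ pushes an absolutely continuous $\mu$ to $\nu$;
* the density of $\mu$ is within $\delta$ of $1$ on $B_1$, and $\nu$ gives each cube in $B_2$ its volume up to $\delta$.

Then there is a quadratic polynomial $V$ with $\det D^2V=1$, $|D^2V-I|+|\nabla V(0)|\le C\epsilon$, and $|v-V|\le\epsilon\varrho^2$ on $B_{2\varrho}$.

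Suppose not, and take counterexamples with $\delta\to0$ and a locally uniform limit $v$ on $B_1$. For small $\epsilon$, convexity gives $\partial v(B_{1/2})\subset B_{5/8}$ and $(\partial v)^{-1}(B_{3/4})\subset B_{7/8}$, both along the sequence and in the limit. So $\nabla v$ pushes Lebesgue measure on $B_1$ to a measure equal to Lebesgue measure on $B_{3/4}$. Almost no slope belongs to two subdifferentials, so $\det D^2v=1$ on $B_{1/2}$ in the Alexandrov sense.

The section $\{v<1/10\}$ lies between $B_{2/5}$ and $B_{1/2}$. The interior estimates of Pogorelov and Calabi therefore bound $v$ in $C^4(B_{1/4})$. The difference $v-|x|^2/2$ solves a linear uniformly elliptic equation, so Schauder estimates bound its $C^3(B_{1/8})$ norm by $C\epsilon$. Its Taylor remainder on $B_{2\varrho}$ is at most $C\epsilon\varrho^3\le\epsilon\varrho^2/2$ for small $\varrho$. This contradiction proves the claim.

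Fix $x_0\in\Omega$ and a small $r_0$, and put $r_k=\varrho^kr_0$. Apply the claim successively to
$$v_k(x)=r_k^{-2}\big[\Phi_N(x_0+r_kA_kx)-r_k\,b_k\cdot A_kx-\text{const}\big].$$
Start from $A_0=D^2\Phi(x_0)^{-1/2}$ and $b_0=\nabla\Phi(x_0)$. At each step, subtract the affine part of $V$ and set $A_{k+1}=A_k(D^2V)^{-1/2}$. For $\epsilon$ small in terms of $\eta$,
$$\|A_k^{\pm1}\|\le C(1+C\epsilon)^k\le Cr_k^{-\eta},\qquad|b_k-b_0|\le Cr_0^{1-\eta}.$$

We have $(\det A_k)^2=p'(b_0)/p(x_0)$ for every $k$, so one constant normalizes both rescaled densities. For small $r_0$ and large $N$, continuity of the densities and (a) verify the hypotheses of the claim as long as $r_k^{1+\eta}\ge h^{1-2\eta}$.

At these scales, closeness of $v_k$ to $|x|^2/2$ has the following consequence. For $y\in\partial\Phi_N(x)$ and $y_0\in\partial\Phi_N(x_0)$, if either of $|x-x_0|$ and $|y-y_0|$ is at most $cr_k^{1+\eta}$, then the other is at most $Cr_k^{1-\eta}$. As $\eta$ is arbitrary, (b) follows.

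By (a) and (b), the adjacency graph lies w.o.p. in a graph of degree at most $N^\eta$ that depends only on the sites. That graph has at most $N(eN^\eta)^l$ connected sets of size $l$. In a given set, half the vertices have $E_j\le N^{-6\eta}$ with probability at most $2^lN^{-3\eta l}$. A union bound proves (c). ∎

This also proves Proposition A.2(i). From now on, fix sites and $\psi$ satisfying Lemma B.1.

### B.3 Random Walk Estimates

Let $S$ be the walk that jumps from $j$ to $l$ at rate $w_{jl}/m_j$, as in [14]. It is reversible for $m$, with Dirichlet form $\mathcal E(f)=\sum_{\{j,l\}}w_{jl}(f_j-f_l)^2$. Write
$$H_t(x,v)=\frac{\mathbb P_x(S_t=v)}{m_v},\qquad\operatorname{Cap}(B)=\mathbb E_me^{-\tau_B},$$
where $\tau_B$ is the hitting time of $B$. Capacity is subadditive and comparable to $\mathbb P_m(\tau_B\le1)$.

The distributional Laplacian of $\Phi_N$ has surface density $|y_j-y_l|$ on $L_j\cap L_l$. Lemma B.1(b) and the divergence theorem therefore give, for every ball $B$ of radius $r\ge h$,
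$$\sum_{y_j\in B}\sum_lw_{jl}|y_j-y_l|^2\preceq r^d.\tag{8}$$

**Lemma B.2.** *There are $h^2\le s_0\preceq h^2$ and $2\le\theta\preceq1$ for which the following hold, uniformly in the starting vertex.*

*(a) $H_t\preceq(t\wedge1)^{-d/2}$ for $t\ge s_0$, and $|H_\theta-1|$ is negligible.*

*(b) $\operatorname{Cap}(\{v\})\preceq h^{d-2}$. For $t\ge s_0$ and $T\ge1$, $\mathbb P(v\in S[t,t+T])\preceq h^{d-2}(t^{1-d/2}+T)$.*

*(c) For $s\ge h^2$, the number of vertices in $S[0,s]$ is $\preceq s/h^2$, in expectation and w.o.p.*

*(d) Run $q$ independent stationary walks for time $T\ge1$, with $qT\le T_*^2$. W.o.p., every subset $B$ of the union of their ranges has $\operatorname{Cap}(B)\succeq m(B)/h^2$.*

*Proof.* (a) We obtain a local Poincaré inequality from log-concavity, following the idea of [10]. Let $D\subset\Omega$ be a cube of side $r\ge h$. By Lemma B.1(b), there is an affine $A$ with $\kappa:=r^2+\operatorname{osc}_D(\Phi_N-A)\preceq r^2$. By Prékopa's theorem,
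$$s\mapsto\log\int_D\exp\Big(-\kappa^{-1}\big[\max_j(x\cdot y_j-\psi_j+sf_j)-A(x)\big]\Big)dx$$
is concave. Let $\rho$ be the normalized integrand at $s=0$, and view $f$ as constant on cells. The second derivative at $0$ gives
$$\operatorname{Var}_\rho(f)\le\kappa\sum_{\{j,l\}}\frac{(f_j-f_l)^2}{|y_j-y_l|}\int_{L_j\cap L_l\cap D}\rho\,d\mathcal H^{d-1}.$$
Both $\rho$ and $p$ are comparable to constants on $D$. Summing over a partition into cubes yields, with norms taken under $m$ and some $1\le A_N\preceq1$,
$$\|f\|_2^2\le A_Nr^2\mathcal E(f)+Cr^{-d}\|f\|_1^2.$$

Thus $u(t)=\|H_t(x,\cdot)\|_2^2$ satisfies $u'\le-2(u-Cr^{-d})/(A_Nr^2)$ and $u(0)\le e^{\log^2N}$. So $u(t)\le Cr^{-d}+1$ once $t\ge A_Nr^2\log^2N$. The semigroup property gives the first assertion. The case $D=\Omega$ gives a spectral gap $\succeq1$, and hence the second.

(b) Let $G_s=\int_0^\infty e^{-t/s}H_t\,dt$. Then $\mathbb E_xe^{-\tau_v/s}=G_s(x,v)/G_s(v,v)$, and
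$$\frac1{G_s(v,v)}=\min\{\mathcal E(f)+\|f\|_2^2/s:\ f_v=1\}.$$
Test with $f_j=(1-|y_j-y_v|/h)_+$ and use (8). For $s\ge h^2$ this gives
$$\mathbb P_x(v\in S[0,s])\preceq h^{d-2}G_s(x,v).\tag{9}$$
Take $s=1$. Averaging over $x\sim m$ bounds the capacity. Applying (9) at times $t,t+1,\dots$ and using (a) gives the other bound.

(c) Sum (9) over the vertices with $m_v\succeq1/N$, using $\sum_vm_vG_s(x,v)=s$. The range is connected, so Lemma B.1(c) accounts for the other vertices. This bounds the expectation.

For the tail we use a restart argument. Suppose vertices carry weights at most $A$, and from every stopping time the expected weight still to be discovered is at most $A$. By Markov's inequality and the strong Markov property, the total exceeds $3jA$ with probability at most $2^{-j}$.

(d) Fix $x$ and give $v$ the weight $f(v)=m_v\int_{s_0}^\infty e^{-t}H_t(x,v)\,dt$. Then $f\preceq h^2$ and $\sum_vf(v)\le1$. By (9), the expected weight found in unit time from any $x'$ is
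$$\preceq h^{d-2}\int_{s_0}^\infty te^{-t}H_t(x,x')\,dt\preceq h^2.$$
By (b), the rest of that walk and all later walks add $\preceq qTh^{d-2}\le h^2$ in expectation. The restart argument shows that the union of the ranges has weight $\preceq h^2$ w.o.p., for every $x$.

For $B$ in this union, $\mathbb E_x\int_0^\infty e^{-t}\mathbf 1_B(S_t)\,dt$ is therefore $\preceq h^2$ for every $x$. Under $m$, this expectation equals $m(B)$. Stopping at $\tau_B$ gives $m(B)\preceq h^2\operatorname{Cap}(B)$. ∎

### B.4 Proof of Proposition A.2

The use of loop-erased walks and capacities follows [23, 21, 1]. We use three standard facts about weighted spanning trees [17, Chapter 4].

* Given the subtree $W$ spanned by some fixed vertices, the rest is the weighted spanning tree of the graph with $W$ contracted.
* The path from a vertex to $W$ is a loop-erased walk stopped at $W$ (Wilson's algorithm).
* Let $\gamma$ be the tree path from $W$ to an independent vertex with law $m$. Continue it by the walk on the contracted graph for time $T$, and erase loops chronologically. The resulting path $\gamma'$ has the same law as $\gamma$. This is stationarity of the Markov chain on rooted spanning trees.

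In the last construction, the contracted walk agrees with a stationary copy of $S$ until it hits $W$.

**Lemma B.3.** *Let $N^\eta\le T\le N$, and let $\omega$ be an initial segment of $\gamma$ determined by $\gamma$. Except with probability $\preceq T\,\mathbb E\operatorname{Cap}(W\cup\omega)+T^2/T_*^2$, one of the following holds.*

*(A) $\omega\ne\gamma$, and $\gamma'$ begins with $\omega$.*

*(B) $\gamma'$ ends with a segment that lies in $S[0,T]$ and has at least $Th^{-2}N^{-\eta}$ steep edges.*

*Proof.* Put $\kappa=\eta/(2d+10)$, $s=h^2N^\kappa$ and $s'=h^2N^{(2d+8)\kappa}$. Call a time $t$ *separating* if $S[t-\theta,t]$ and $S[t+s,t+s+\theta]$ are disjoint.

Split the first interval, going backward, into pieces of length $2^is$. The $i$th piece ends $2^is$ before the second interval begins. By Lemma B.2(b,c), $t$ fails to separate with probability
$$\preceq\sum_i\frac{2^is}{h^2}\,h^{d-2}\big((2^is)^{1-d/2}+\theta\big)\preceq(h^2/s)^{d/2-2}+h^{d-4}.$$
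This is a negative power of $N$ because $d\ge5$.

Next, in stationarity, $J(y_{S_t})$ changes by at least $hN^{4\kappa}$ over time $s'$ with probability bounded below. Indeed, with such probability the walk starts in a fixed ball near which one partial derivative of $J$ is bounded away from zero. By (8), its mean squared displacement is at most $2s'\mathcal E(y)\preceq s'$. So it ends within $r=N^\kappa\sqrt{s'}$ of its start with probability $1-o(1)$.

The sites within that distance where $J$ has changed by less than $hN^{4\kappa}$ have mass $\preceq r^{d-1}hN^{4\kappa}$, by Lemma B.1(a). By Lemma B.2(a), the walk ends among them with probability $\preceq N^{-\kappa}$.

Call an interval $[t,t+2s+s']$ *good* if $t$ and $t+s+s'$ are separating and $J$ changes by at least $hN^{4\kappa}$ across its middle part of length $s'$. Each such interval is good with probability at least $c$. Tile a stretch of length $\theta$ by these intervals. With probability at least $c/2$, a fraction at least $c/2$ of them are good.

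Stretches starting $4\theta$ apart are independent up to a negligible error. So w.o.p. there are at least $c'T/s'$ disjoint good intervals in $[2\theta,T-\theta]$.

Now exclude three events: $S[0,T]$ hits $W$; $S[\theta,T]$ hits $\omega$; and $S[0,T]$ has a loop of duration at least $\theta$. By Lemma B.2(a), the first two have probability $O(T\,\mathbb E\operatorname{Cap}(W\cup\omega))$. By Lemma B.2(b,c), the third has probability $\preceq(T/h^2)\,Th^{d-2}=T^2/T_*^2$.

If $S$ never hits $\omega$, then (A) holds. Otherwise it first does so at some time $\zeta\le\theta$. Then $\gamma'$ is the loop erasure of an initial part of $\omega$ followed by $S[\zeta,T]$. No loop of this path spans $[t,t+s]$ for a separating $t\ge2\theta$. So $\gamma'$ retains a jump from each of the two end parts of every good interval.

By Lemmas B.1(b) and B.2(c), w.o.p. the end parts have diameter at most $hN^{3\kappa}$, and the whole interval visits at most $N^{(2d+9)\kappa}\le N^\eta$ vertices. Between the two retained jumps, $\gamma'$ thus changes $J$ by at least $h$ in at most $N^\eta$ steps. One of these steps is steep. Distinct good intervals give distinct edges, so (B) holds. ∎

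*Proof of (ii).* We may assume $\ell\le\sqrt N$. Take $W=\{a\}$ and $T=2\ell h^2N^\eta$. Let $\omega$ be the first $\lfloor\ell\rfloor+1$ edges of $\gamma$, or all of $\gamma$ if it is shorter. Both (A) and (B) make $\gamma'$ longer than $\ell$. Since $\operatorname{Cap}(\omega)\preceq\ell h^{d-2}$, the exceptional probability is $\preceq N^{2\eta}\ell^2/N$. Here $\eta$ is arbitrary.

*Proof of (iii).* First let $2\le q\le T_*^2N^{-4\eta}$. Put $\lambda=\sqrt q/T_*$ and $T=N^{-\eta}/\lambda$. Generate each branch of $W_q$ in turn as the path $\gamma'$ above, with $W=W_{i-1}$. The walks used are independent and stationary.

While $\operatorname{Cap}(W_{i-1})<\lambda$, let $\omega$ be the shortest initial segment with $\operatorname{Cap}(W_{i-1}\cup\omega)\ge\lambda$, or all of $\gamma$ if there is none. This capacity is at most $2\lambda$. So (A) or (B) holds with conditional probability at least $1-N^{-\eta/2}$.

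If (A) ever holds, then $\operatorname{Cap}(W_q)\ge\lambda$. Hence, outside an event of probability $2^qN^{-\eta(q-1)/4}$, either $\operatorname{Cap}(W_q)\ge\lambda$ or (B) holds for at least half the branches. In the latter case, Lemmas B.1(c) and B.2(d), applied to the union of their final segments, give w.o.p.
$$\operatorname{Cap}(W_q)\succeq\frac{qTh^{-2}N^{-\eta}}{Nh^2}=N^{-2\eta}\lambda.$$

By Lemma B.2(a), a walk from any vertex then hits $W_q$ within time $\preceq N^{2\eta}/\lambda$ w.o.p. Wilson's algorithm and Lemma B.2(c) give
$$\mathbb P\Big(\max_v\operatorname{dist}(v,W_q)>N^{3\eta}\sqrt{N/q}\Big)\le2^qN^{-\eta(q-1)/4}+\text{negligible}.\tag{10}$$
This is negligible for $q\ge N^\eta$. Monotonicity in $q$ extends the bound up to $T_*^2$, at the cost of a factor $O(N^{2\eta})$.

For $q<N^\eta$ it suffices to bound the diameter. Suppose it exceeds $2N^{1/2+3\eta}+2$, and delete a middle edge of a longest path. One side has mass at least $1/2$. For any fixed $q_0$, that side contains $W_{q_0}$ with conditional probability at least $2^{-q_0}$, and then the event in (10) occurs for $q_0$. As $q_0$ is arbitrary, such a diameter has negligible probability.

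Since $\eta$ is arbitrary, the distance bound follows. Summing the branch lengths bounds $|W_q|$.

*Proof of (iv).* Fix $0<\eta'\le\eta$, and suppose that such a component has $m(A)\le N^{-\eta'}\ell^2/N$. By (iii) we may assume $\ell^2\preceq N$. Take $q=\lceil N^{1+\eta'/2}/\ell^2\rceil$, which is at most $T_*^2$. With conditional probability $1-o(1)$, none of $c_1,\dots,c_q$ lies in $A$. Some vertex is then at distance at least $\ell\ge N^{\eta'/4}\sqrt{N/q}$ from $W_q$. By (iii), this has negligible probability. The bound on $|A|$ follows from (i).

*Proof of (v).* Take $W=\{a\}$, $\omega=\gamma$ and $T=\ell h^2N^{-\eta}$. By (iii), $\mathbb E\operatorname{Cap}(\gamma)\preceq\sqrt N\,h^{d-2}$. So (B) holds with probability $1-o(1)$. Its final segment has at least $\ell N^{-2\eta}$ steep edges. By Lemma B.2(c), it has at most $\ell$ edges w.o.p.

*Proof of (vi).* Put $g=(\mu-\mu')/m$, so that $|g|\le2$ and $\sum_vm_vg_v=0$. The identity $\operatorname{dist}(a,b)=\sum_e(\mathbf 1_{A_e}(a)-\mathbf 1_{A_e}(b))^2$ gives
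$$\mathbb E\sum_e(\mu-\mu')(A_e)^2=-\tfrac12\,\mathbb E\big[g_ag_b\operatorname{dist}(a,b)\big].$$
Fix $a$, take $W=\{a\}$ and $T=\theta$, and let $b'$ be the endpoint of $\gamma'$. The lengths $|\gamma|$ and $|\gamma'|$ have the same mean, so
$$\mathbb E\big||\gamma'|-|\gamma|\big|=2\,\mathbb E(|\gamma'|-|\gamma|)_+\le2\,\mathbb E|S[0,\theta]|\preceq h^{-2}.$$
Given $\gamma$, the vertex $b'$ has law $m$ up to a negligible error. Thus $\mathbb E[g_{b'}|\gamma|]$ is negligible, and
$$\big|\mathbb E[g_b\operatorname{dist}(a,b)]\big|=\big|\mathbb E[g_{b'}|\gamma'|]\big|\preceq h^{-2}.$$
Averaging over $a$ completes the proof. ∎
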